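\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{booktabs,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\E}{\mathbb E}
\newcommand{\bits}{\{0,1\}}

\title{From Imperfect Compression to Prediction:\\
An Optimal Polynomial-Time Reduction for Approximate MDL}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A model that approximately minimizes the Minimum Description Length (MDL) objective can predict badly. Li, Mao, Teng, and Yang showed that predicting with the selected model is safe under constant additive slack and regularization $\lambda\ge1$, and can fail under multiplicative approximation or weaker regularization. We ask how well one can predict when an approximate MDL solver may be used in any efficient way, and we answer this question for the universal model class up to polylogarithmic terms. Suppose the solver reports a score of at most $a\cdot\OPT+C$, for a constant $a\ge1$. We construct a randomized polynomial-time predictor that sees only these scores and whose cumulative log loss, on every sequence of length $n$, is at most $a\cdot\OPT+C+O(\log^3n)$. For $a=1$ the last term is $O(\log n)$. The running time is independent of $C$ and of the time needed to evaluate any model. Consequently, every sublinear slack gives vanishing average prediction error, and ratio $1+\varepsilon$ gives average error at most $\varepsilon$ times the entropy rate. Both conclusions extend to $\lambda<1$. The proof combines randomness extraction with a dynamic program that converts inconsistent code lengths into an approximate semimeasure. We also prove that no polynomial-time predictor with access to scores can improve the ratio $a$ or the slack $C$, and that no such reduction exists for arbitrary model classes, even with an exact solver.
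\end{abstract}

\section{Introduction}

Good prediction gives good compression. Arithmetic coding turns any sequential predictor into a code whose length is essentially its cumulative log loss. This conversion is efficient, and it applies to imperfect predictors as well as to perfect ones. The Minimum Description Length principle \citep{rissanen} relies on the opposite direction: a method that finds short descriptions of data should also be able to predict them.

There are two standard ways to obtain a predictor from such a method. The \emph{plug-in rule} selects a model for the observed history and uses its conditional distribution for the next symbol. With exact optimization it has finite cumulative expected squared error \citep{ph,milovanov}. \citet{lmty} extended this guarantee to constant additive optimization error, and gave counterexamples for multiplicative error and for weak regularization. The \emph{difference rule} compares the code lengths of the one-symbol extensions of the history, as in \citet{deletang}. It can fail even for exact monotone complexity \citep{hutter}.

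Both rules face the same obstacle. A prediction concerns one bit, while an approximate optimizer may waste many bits. Logarithmic slack already pays for a model that fits the history and then behaves arbitrarily (Section~\ref{sec:plugin}). Slack $C$ can also hide the difference between good and bad continuations of length $C$, so direct lookahead appears to need $2^{C}$ evaluations. This leads to our question:
\begin{center}
\emph{How much of the compression guarantee of an approximate MDL solver\\ can be converted efficiently into a prediction guarantee?}
\end{center}

We work with binary sequences and the universal class $\mathcal M$ of all estimable measures, which is the setting of the counterexamples of \citet{lmty}. For $\lambda>0$ put
\[
\OPT_\lambda(y):=\min_{\nu\in\mathcal M}\bigl\{\lambda K(\nu)-\log\nu(y)\bigr\}.
\]
Let $a\ge1$, and let $C$ be a nonnegative nondecreasing function. An \emph{$(a,C)$-solver} is a function $V:\bits^*\to\mathbb N$ such that
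\begin{equation}\label{eq:solver}
\OPT_\lambda(y)\le V(y)\le a\,\OPT_\lambda(y)+C(|y|)\qquad\text{for all }y.
\end{equation}
Thus $V(y)$ is the score that an approximate optimizer reports on input $y$, rounded up. Its errors within this range are arbitrary. Our predictor may request the score of any string it constructs, and it never sees a model. We write $\Loss_\rho(x):=-\sum_{t\le|x|}\log\rho(x_t\mid x_{<t})$ for the log loss of a predictor $\rho$.

\subsection{Our contributions}

Our main result is that essentially the whole guarantee can be converted. Sections~\ref{sec:upper} and~\ref{sec:lower} explain the arguments, and the appendices contain the full proofs.

\begin{theorem}[Prediction matches approximate compression]\label{thm:main}
Fix $\lambda\ge1$ and $a\ge1$. There is a randomized oracle predictor $\rho$, running in time $n^{O(a)}$ for horizon $n\ge2$, with the following property. For every $C$ and every $(a,C)$-solver, with probability at least $1-2^{-n}$ over the coins of $\rho$, all strings $x$ of length at most $n$ satisfy
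\[
\Loss_\rho(x)\le a\,\OPT_\lambda(x)+C(n+d)+(a-1)d+O(\log n),
\]
where $d=O(\log^3n)$. The implicit constants depend only on $a$, $\lambda$, and the reference machine. The algorithm does not depend on $C$ or $\lambda$.
\end{theorem}

The theorem makes no assumption on how $x$ is generated. When the data come from some $\mu\in\mathcal M$, it bounds the cumulative expected squared error $S_n(\mu,\rho)$ over the first $n$ steps. Let $H_n(\mu)$ be the entropy of the first $n$ symbols.

\begin{corollary}[Universal induction from approximate scores]\label{cor:induction}
Fix $\lambda\ge1$ and $a\ge1$. For a sufficiently large constant $c$, put
\[
R_\mu(n):=a\lambda K(\mu)+(a-1)H_n(\mu)+C(cn)+c\log n+c(a-1)\log^3n.
\]
For every $(a,C)$-solver and every $\mu\in\mathcal M$, the predictor of Theorem~\ref{thm:main} has $S_n(\mu,\rho)\le(\ln2)R_\mu(n)$. There is also a predictor $\rho^\infty$ that needs no horizon, takes time $(t+1)^{O(a)}$ at step $t$, and satisfies
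\[
S_n(\mu,\rho^\infty)\le(\ln2)\Bigl(2+\sum_{i:\,n_i\ge2}R_\mu(n_i)\Bigr),
\qquad n_0=n,\quad n_{i+1}=\lfloor\sqrt{n_i}\rfloor .
\]
In particular, if $a=1+\varepsilon$ with $\varepsilon\ge0$ and $C(m)=o(m)$, then
\[
\limsup_{n\to\infty}\frac{S_n(\mu,\rho^\infty)}n\le\varepsilon(\ln2)\limsup_{n\to\infty}\frac{H_n(\mu)}n .
\]
\end{corollary}

A weakly regularized optimizer may memorize its input, but its scores are still useful.

\begin{corollary}[Weak regularization and one-part codes]\label{cor:weak}
Let $\lambda\in(0,1)$ be rational. Given an $(a,C)$-solver for $\OPT_\lambda$, the conclusions of Theorem~\ref{thm:main} and Corollary~\ref{cor:induction} hold with $1$ in place of $\lambda$ and $C/\lambda$ in place of $C$. They also hold with $\lambda=1$ given any integer-valued $V$ such that $K(y)\le V(y)\le aK(y)+C(|y|)$ for all $y$.
\end{corollary}

The next theorem shows that both the ratio and the slack in Theorem~\ref{thm:main} are optimal.

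\begin{theorem}[Matching lower bound]\label{thm:lower}
Fix $\lambda\ge1$, $a\ge1$, and a randomized polynomial-time oracle predictor $\rho$. There is a constant $c$ such that the following holds for all integers $n\ge2$ and $k,C\ge0$ with $ak+C\le n$. There are an $(a,\,C+c\log n)$-solver and a string $x\in\bits^n$ such that
\[
\OPT_\lambda(x)\le k+c\log n
\qquad\text{and}\qquad
\Pr\bigl[\Loss_\rho(x)\ge ak+C-6\bigr]\ge\tfrac34 .
\]
\end{theorem}

The best worst-case log loss obtainable in polynomial time from approximate scores is therefore $a\OPT_\lambda+C$, up to $O(\log^3n)$, and up to $O(\log n)$ when $a=1$. The upper bound uses one closure property of the universal class (Lemma~\ref{lem:closure}). Some assumption on the class is necessary.

\begin{proposition}[No reduction for arbitrary classes]\label{prop:classes}
For every randomized polynomial-time oracle predictor and every $n\ge2$, there are a finite weighted model class and a string $x\in\bits^n$ whose two-part description length in that class is $O(\log n)$, such that the predictor has expected log loss at least $n/4-O(\log n)$ on $x$ when given exact two-part description lengths.
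\end{proposition}

Table~\ref{tab} compares the reduction with the plug-in rule.

\begin{table}[htbp]
\centering\small
\caption{Cumulative expected squared error up to a given horizon $n$, in the universal class with $\lambda$ fixed. A lower bound means that some valid selector has this error on fair coin flips, for a suitable slack of the stated order. Entries marked $\dagger$ are from \citet{lmty}. The other lower bounds are from Section~\ref{sec:plugin}.}\label{tab}
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Approximation}&$\lambda$&\textbf{Plug-in rule}&\textbf{This paper}\\
\midrule
Constant slack $C$&$\ge1$&$O(2^{K(\mu)+C/\lambda})$ $\dagger$&$O(K(\mu)+C+\log n)$\\
Constant slack $C$&$<1$&$\ge n/2$ $\dagger$&$O(K(\mu)+C+\log n)$\\
Logarithmic slack&$\ge1$&$\ge n/2$&$O(K(\mu)+\log n)$\\
Sublinear slack&$\ge1$&$\ge n/2$&$O(K(\mu))+o(n)$\\
Ratio $1+\varepsilon$&$\ge1$&$\ge n/2-O(1)$&$\varepsilon H_n(\mu)+O(K(\mu)+\log^3n)$\\
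\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
Our starting point is \citet{lmty}, who determine when every approximate selector is a reliable plug-in predictor. Their positive result gives finite total error for arbitrary countable classes, with a bound exponential in the complexity of the truth and in the slack. Our bound is linear in both, as the bound of \citet{solomonoff} is linear in $K(\mu)$, but it grows logarithmically with $n$. \citet{liteng} study a different kind of approximation, in which one is already given a predictor close to the Bayes mixture in relative entropy.

The closest technical work is in meta-complexity; see the survey of \citet{gno}. \citet{hirahara} and \citet{gk} derive symmetry of information from algorithms that detect compressibility. They hash two strings, concatenate the results, and apply a hybrid argument in the tradition of \citet{yao}. We use this idea in Lemma~\ref{lem:hybrid}. \citet{kk} relate chain rules for many blocks to approximation of time-bounded complexity, including approximation with sublinear error. Their chain rules lose a logarithmic term per block. \citet{hn} construct an extrapolation algorithm for time-bounded sources, assuming that time-bounded Kolmogorov complexity is easy. Its running time is polynomial in that of the source. Our theorem concerns individual sequences and models with no time bound, and it preserves an arbitrary slack and a constant approximation ratio. Its new ingredient is a dynamic program over segmentations that prevents the losses per block from accumulating.

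Several other steps adapt known methods. \citet{sj} showed that counts on a tree that are accurate within polynomial factors can be refined efficiently. We need a one-sided version, and prove it with a branching estimator in the style of \citet{knuth} and \citet{av}. We remove the horizon with the specialist framework of \citet{fssw}. In Theorem~\ref{thm:lower}, the solver answers a query according to the probability that it is asked, an idea used by \citet{ss} for nonadaptive reductions. We handle adaptive queries by a fixed-point argument. Proposition~\ref{prop:classes} uses a chain of secrets in the spirit of \citet{blum}.

\section{Preliminaries}

\paragraph{Sequence prediction and oracle predictors.}
Logarithms are base $2$, $|x|$ is the length of $x$, and $\epsilon$ is the empty string. For a measure $\nu$ on $\bits^\infty$, $\nu(x)$ is the probability of the prefix $x$. An \emph{oracle predictor} receives $1^n$, a history of length less than $n$, and a random tape that is drawn once, independently of the data. It queries $V$ and outputs a rational distribution for the next bit. An oracle call costs one step, and time bounds must hold for every oracle and every tape. We write
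\[
S_n(\mu,\rho):=\sum_{t=1}^n\E\sum_{b\in\bits}\bigl(\mu(b\mid X_{<t})-\rho(b\mid X_{<t})\bigr)^2,
\qquad
D_n(\mu,\rho):=\E\Loss_\rho(X_{1:n})-H_n(\mu),
\]
with expectations over $X\sim\mu$ and the tape. By the chain rule, $D_n$ is a sum of $n$ nonnegative expected one-step divergences. Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
S_n(\mu,\rho)\le(\ln2)\,D_n(\mu,\rho).
\end{equation}
A solver is a function, so its answer cannot depend on earlier queries. A randomized optimizer that uses fresh coins and always satisfies \eqref{eq:solver} is covered by caching its answers.

\paragraph{Kolmogorov complexity and the universal class.}
Fix an optimal prefix machine, and let $K$ denote prefix complexity \citep{lv}. A measure is \emph{estimable} if some monotone Turing machine samples it from fair coin flips. Its complexity $K(\nu)$ is the least prefix complexity of such a machine. Since $\sum_\nu2^{-K(\nu)}\le1$, for $\lambda\ge1$ every function $V\ge\OPT_\lambda$ satisfies
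\begin{equation}\label{eq:kraft}
\sum_{y\in\bits^m}2^{-V(y)}\le1\qquad\text{for every }m.
\end{equation}

\paragraph{Extractors.}
\citet{rrv} construct, for all $k\le n$ and $\eta>0$, polynomial-time strong extractors for $n$-bit sources of min-entropy $k$, with error $\eta$, seed length $O(\log^2(n/\eta)\log k)$, and output length $k-2\log(1/\eta)-O(1)$. We use the following special case.

\begin{lemma}[\citealp{rrv}]\label{lem:ext}
Let $n\ge2$ and $\eta:=1/(8n)$. There are positive integers $d=O(\log^3n)$ and $\Delta=O(\log n)$, and functions
\[
h_m:\bits^d\times\bits^n\to\bits^m\qquad(0\le m\le n),
\]
all uniformly computable in time polynomial in $n$, with the following property. If $s$ is uniform on $\bits^d$ and $v$ is independent and uniform on a set of size at least $2^{m+\Delta}$, then $(s,h_m(s,v))$ is within total variation distance $\eta$ of uniform.
\end{lemma}

Here seeds are padded to a common length, and the condition is vacuous if $m+\Delta>n$. We pad inputs $v$ shorter than $n$ with zeros.

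\section{Reliable prediction from approximate scores}\label{sec:upper}

\subsection{Why the selected model is not enough}\label{sec:plugin}

Let $\lambda\ge1$. Given a history $x$, consider the model that follows an optimal model for $|x|$ steps and then outputs zeros. Its score exceeds $\OPT_\lambda(x)$ by at most $2\lambda\log(|x|+2)+O(\lambda)$. A selector that always returns it has squared error $1/2$ at every step on fair coin flips.

By \eqref{eq:kraft}, a uniform string of length $t$ has $\OPT_\lambda\ge t/2$ except with probability $2^{-t/2}$. Hence, for any fixed $\varepsilon>0$, the same model is a $(1+\varepsilon)$-approximation at all but an expected $O(1)$ steps. The error per step of the plug-in rule thus need not tend to zero with $\varepsilon$.

\subsection{A reduction for every length function}

Fix the horizon $n$. The predictor submits hashed versions of candidate sequences to the solver.

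\begin{definition}[Schedules and fingerprints]
A \emph{schedule} for a string $x$ with $|x|\le n$ is a list of integer pairs $\sigma=((t_1,m_1),\dots,(t_J,m_J))$ such that
\[
0=t_0<t_1<\dots<t_J=|x|,\qquad0\le m_j\le t_j-t_{j-1}.
\]
Write $J(\sigma)=J$ and $m(\sigma)=\sum_jm_j$. The empty string has the empty schedule $\varnothing$. With $v_j:=x_{t_{j-1}+1:t_j}$, the \emph{fingerprint} of $(x,\sigma)$ under a seed $s\in\bits^d$ is the concatenation
\[
F_s(x,\sigma):=s\,h_{m_1}(s,v_1)\cdots h_{m_J}(s,v_J).
\]
It has length $d+m(\sigma)\le d+n$.
\end{definition}

The core of the paper is the following statement, which assumes nothing about the quality of $V$.

\begin{theorem}[General reduction]\label{thm:general}
There is a randomized oracle predictor that, given $n\ge2$ and an integer $\kappa\ge0$, runs in time polynomial in $n$ and $2^\kappa$ and always gives each bit probability at least $1/(2n)$. For every $V:\bits^*\to\mathbb N$ satisfying \eqref{eq:kraft}, with probability at least $1-2^{-n}$, all $x$ with $|x|\le n$ satisfy
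\[
\Loss_\rho(x)\le\max_{\sigma,s}\bigl\{V(F_s(x,\sigma))-d-\kappa J(\sigma)\bigr\}+\kappa+O(\log n).
\]
\end{theorem}

In the universal class, a model for $x$ gives a model for each of its fingerprints.

\begin{lemma}[Closure under fingerprints]\label{lem:closure}
There is a constant $c_0$ such that, for all $\lambda,n,x,\sigma,s$,
\[
\OPT_\lambda(F_s(x,\sigma))\le\OPT_\lambda(x)+d+(2J(\sigma)+3)\log(n+1)+\lambda c_0 .
\]
\end{lemma}

\paragraph{Proof idea of Theorem~\ref{thm:main}.}
Pad a fingerprint with random bits, and call the probability that the solver compresses some prefix of the result its \emph{potential}. A fingerprint of small potential certifies that $x$ contains about $m(\sigma)$ bits that the solver cannot compress. We allow the potential to grow by $O(1/n)$ per symbol. For each prefix $x$ we store one certificate, obtained by extending the stored certificate of a shorter prefix by one segment. Among the allowed extensions we maximize $\psi(x)=m(\sigma)-\kappa J(\sigma)$.

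The function $\psi$ has two properties. First, it is essentially at most $a\OPT_\lambda(x)+C$, since otherwise the solver would have to compress the fingerprint. The charge $\kappa$ per segment pays for describing the schedule. Second, by the extractor property, only $2^m\operatorname{poly}(n)$ continuations of $x$ fail to add $m$ bits to its certificate. This holds for continuations of any length, and it does not involve $C$. Hence the sum of $2^{-\psi}$ over all extensions of $x$ is at most $\operatorname{poly}(n)\,2^{-\psi(x)}$.

The second property lets a branching process estimate these sums accurately in polynomial time. Their ratios are the predictions, and the log loss telescopes to $\psi(x)+O(\log n)$. The details are in Appendix~\ref{app:upper}.

\section{Limits of efficient prediction from scores}\label{sec:lower}

\paragraph{Proof idea of Theorem~\ref{thm:lower}.}
Let $r=\lfloor ak\rfloor+C$. We first run the predictor on $r$ random bits followed by zeros, and answer each query by roughly the negative logarithm of the probability that it is asked. The answers affect the queries, so we need Brouwer's theorem to find such an oracle. We then replace the random data by a computable list of $2^k$ strings on which the predictor behaves similarly. This can make queries more compressible, but with high probability only by an amount that an $(a,\,C+O(\log n))$-solver may ignore. The predictor therefore loses about $r$ bits on strings of description length about $k$.

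\paragraph{Proof idea of Proposition~\ref{prop:classes}.}
Cut a random string into blocks of logarithmic length. The class contains every sequence consisting of some correct blocks, one arbitrary block, and then zeros. It has polynomial size, yet a query is informative about a block only if it already contains that whole block. Both proofs are in Appendix~\ref{app:lower}.

\section{Conclusion}

In the universal class, an approximation guarantee for MDL transfers to sequential log loss in polynomial time, with the same ratio and the same slack, and neither can be improved from scores alone. Sublinear slack and weak regularization can make the selected model useless for prediction, while the scores of the same optimizer still suffice for universal induction with vanishing average error.

The result is a reduction and does not make the universal MDL problem computable. It needs the solver's guarantee on fingerprints as well as on observed data, and we have not tried to lower the degree of the polynomial. Our bounds grow at least logarithmically with $n$, so they do not replace the finite total error that \citet{lmty} obtain for constant slack. Since Theorem~\ref{thm:general} applies to every length function, a natural next step is to find tractable model classes with a useful form of Lemma~\ref{lem:closure}.

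\appendix
\section{Full proofs for the reduction}\label{app:upper}

Fix $n\ge2$, an integer $\kappa\ge0$, and a function $V$ satisfying \eqref{eq:kraft}. Let $\eta,d,\Delta$ be as in Lemma~\ref{lem:ext}, and put
\[
N:=n+d,\qquad g:=\lceil\log(4N)\rceil,\qquad B:=4n^22^{\kappa+\Delta}.
\]

\paragraph{The potential.}
For $y\in\bits^N$, let $T(y)=1$ if some nonempty prefix $y'$ of $y$ has $V(y')\le|y'|-g$, and let $T(y)=0$ otherwise. For a schedule $\sigma$ for $x$, define
\begin{equation}\label{eq:potential}
\Phi(x,\sigma):=\E_{s,u}\,T\bigl(F_s(x,\sigma)\,u_{m(\sigma)+1:n}\bigr),
\end{equation}
where $s\in\bits^d$ and $u\in\bits^n$ are independent and uniform. By \eqref{eq:kraft}, at most $2^{j-g}$ strings of length $j$ have $V\le j-g$. Hence
\begin{equation}\label{eq:start}
\Phi(\epsilon,\varnothing)\le N2^{-g}\le\tfrac14 .
\end{equation}
We write $\sigma\circ(t,m)$ for the schedule $\sigma$ with the pair $(t,m)$ appended.

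\begin{lemma}[Few continuations raise the potential]\label{lem:hybrid}
Let $\sigma$ be a schedule for $x$, and let $1\le m\le j\le n-|x|$. Fewer than $2^{m+\Delta}$ strings $v\in\bits^j$ satisfy
\[
\Phi\bigl(xv,\sigma\circ(|x|+j,m)\bigr)>\Phi(x,\sigma)+\eta .
\]
\end{lemma}

\begin{proof}
For $w\in\bits^m$, let
\[
f(s,w):=\E_u\,T\bigl(F_s(x,\sigma)\,w\,u_{m(\sigma)+m+1:n}\bigr)\in[0,1].
\]
The mean of $f$ at a uniform pair $(s,w)$ is $\Phi(x,\sigma)$. The potential of the extension by $v$ is $\E_sf(s,h_m(s,v))$. Suppose that at least $2^{m+\Delta}$ strings satisfy the inequality, and choose $v$ uniformly among them. Then $\E_{s,v}f(s,h_m(s,v))>\Phi(x,\sigma)+\eta$, which contradicts Lemma~\ref{lem:ext}.
\end{proof}

At the start, the predictor draws $O(n^3\log n)$ independent uniform pairs $(s,u)$. Let $\widehat\Phi$ be the version of \eqref{eq:potential} that averages over this one sample. There are at most $2^{n+1}(n+1)^{2n+1}$ pairs $(x,\sigma)$. By Hoeffding's inequality and a union bound, with probability at least $1-2^{-n-1}$,
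\begin{equation}\label{eq:good}
|\widehat\Phi(x,\sigma)-\Phi(x,\sigma)|\le\eta\qquad\text{for all }(x,\sigma).
\end{equation}
Because \eqref{eq:good} covers all pairs, it also covers schedules chosen using the sample.

\paragraph{The dynamic program.}
Call a schedule $\sigma$ \emph{admissible for $x$} if
\[
\widehat\Phi(x,\sigma)\le\widehat\Phi(\epsilon,\varnothing)+3\eta|x| .
\]
We define an admissible schedule $\sigma_x$ for each $x$ with $|x|\le n$, by induction on $|x|$, and write
\[
\psi(x):=m(\sigma_x)-\kappa J(\sigma_x).
\]
Set $\sigma_\epsilon:=\varnothing$. For $|x|=t\ge1$, the candidates are
\[
\sigma_{x_{1:i}}\circ(t,m),\qquad0\le i<t,\quad0\le m\le t-i .
\]
Among the candidates admissible for $x$, let $\sigma_x$ maximize $\psi(x_{1:i})+m-\kappa$, with ties broken lexicographically. Every candidate with $m=0$ is admissible, since appending it changes no fingerprint. Thus $\sigma_x$ is defined for every sample. For a fixed sample and oracle it depends only on $x$, and it is computed with $O(n^3)$ evaluations of $\widehat\Phi$.

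Put
\[
W(x):=2^{-\psi(x)},\qquad Z(x):=\sum_{v:\ |v|\le n-|x|}W(xv).
\]
Then $W(\epsilon)=1$, and $Z(x)=W(x)+Z(x0)+Z(x1)$ whenever $|x|<n$.

\begin{lemma}[Upper bound on the certified length]\label{lem:cert}
If \eqref{eq:good} holds, then for all $x$ with $|x|\le n$,
\[
\psi(x)\le\max_{\sigma,s}\bigl\{V(F_s(x,\sigma))-d-\kappa J(\sigma)\bigr\}+g .
\]
\end{lemma}

\begin{proof}
Admissibility, \eqref{eq:start}, and \eqref{eq:good} give $\Phi(x,\sigma_x)\le\frac14+(3n+2)\eta\le\frac34$. So the value of $T$ in \eqref{eq:potential} is $0$ for some $(s,u)$. The fingerprint is a nonempty prefix of the tested string, and therefore
\[
V(F_s(x,\sigma_x))>d+m(\sigma_x)-g .
\]
Subtract $d+\kappa J(\sigma_x)$ from both sides.
\end{proof}

\begin{lemma}[Approximate semimeasure]\label{lem:semi}
If \eqref{eq:good} holds, then $Z(x)\le B\,W(x)$ for all $x$ with $|x|\le n$.
\end{lemma}

\begin{proof}
Let $t=|x|$ and $1\le j\le n-t$. For $v\in\bits^j$, let $m_v$ be the largest $m\in\{0,\dots,j\}$ such that $\sigma_x\circ(t+j,m)$ is admissible for $xv$. This schedule is a candidate in the definition of $\sigma_{xv}$, so
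\begin{equation}\label{eq:extend}
\psi(xv)\ge\psi(x)+m_v-\kappa .
\end{equation}
Suppose that $m_v=m<j$. Then $\sigma':=\sigma_x\circ(t+j,m+1)$ is not admissible for $xv$, while $\sigma_x$ is admissible for $x$. Hence $\widehat\Phi(xv,\sigma')>\widehat\Phi(x,\sigma_x)+3\eta$, and \eqref{eq:good} gives $\Phi(xv,\sigma')>\Phi(x,\sigma_x)+\eta$. By Lemma~\ref{lem:hybrid}, fewer than $2^{m+1+\Delta}$ strings $v$ have $m_v=m$. At most $2^j$ strings have $m_v=j$. Therefore
\[
\sum_{v\in\bits^j}2^{-m_v}\le j2^{\Delta+1}+1 .
\]
Using \eqref{eq:extend} and summing over $j$, we obtain
\[
\frac{Z(x)}{W(x)}\le1+n2^\kappa\bigl(n2^{\Delta+1}+1\bigr)\le B.\qedhere
\]
\end{proof}

\begin{lemma}[Estimating the subtree sums]\label{lem:estimate}
There is a randomized algorithm that evaluates $W$, always runs in time polynomial in $n$ and $B$, and outputs a positive rational $\widehat Z(x)$ on input $x$. If $Z\le BW$ everywhere, then with probability at least $1-2^{-n-1}$ over a single random tape,
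\begin{equation}\label{eq:estimate}
|\widehat Z(x)-Z(x)|\le\frac{Z(x)}{2n}\qquad\text{for all $x$ with }|x|\le n .
\end{equation}
\end{lemma}

\begin{proof}
Consider the following branching process. A particle at a string $z$ with $|z|<n$ produces offspring at $z0$ and $z1$, independently of everything else. The ratio $\pi_b:=W(zb)/W(z)$ is an integer power of two. If $\pi_b\ge1$, the particle has exactly $\pi_b$ offspring at $zb$. Otherwise it has one with probability $\pi_b$, and none with the remaining probability. In both cases the number of offspring has mean $\pi_b$ and variance at most $\pi_b$.

Start with one particle at $z$. Let $e(z)$ and $\omega(z)$ be the mean and variance of the total number of particles, including the first. At length $n$ we have $e=1$ and $\omega=0$. At smaller lengths, $e(z)=1+\sum_b\pi_be(zb)$. By induction, $e(z)=Z(z)/W(z)\in[1,B]$. The variance formula for a random sum gives
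\[
\omega(z)\le\sum_b\pi_b\bigl(\omega(zb)+e(zb)^2\bigr)\le\sum_b\pi_b\bigl(\omega(zb)+B^2\bigr).
\]
A second induction gives $W(z)\omega(z)\le B^2(Z(z)-W(z))$, so $\omega(z)\le B^3$.

One \emph{trial} averages the particle counts of $I:=32n^2B^3$ independent runs from $x$. It stops and returns $1$ if it is about to create more than $8IB$ particles in total. Without this cutoff, Chebyshev's inequality shows that the relative error exceeds $1/(2n)$ with probability at most $4n^2B^3/I=1/8$. By Markov's inequality, the cutoff is triggered with probability at most $1/8$. A trial is therefore accurate with probability at least $3/4$.

Let $\widehat Z(x)$ be $W(x)$ times the median of $O(n)$ independent trials, enough to make the failure probability at most $2^{-2n-2}$. Use the same tape for every $x$. A union bound over fewer than $2^{n+1}$ strings proves \eqref{eq:estimate}. Finally, $-\kappa n\le\psi\le n$, so each offspring decision needs at most $(\kappa+1)n$ fair coins and all numbers have polynomial length.
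\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Draw the sample defining $\widehat\Phi$, and independently the tape of Lemma~\ref{lem:estimate}. After a history $x$ with $|x|<n$, predict
\[
\rho(b\mid x):=\Bigl(1-\frac1n\Bigr)\frac{\widehat Z(xb)}{\widehat Z(x0)+\widehat Z(x1)}+\frac1{2n}.
\]
Since $B=2^\kappa n^{O(1)}$, the running time is as claimed. By Lemmas~\ref{lem:semi} and~\ref{lem:estimate}, both \eqref{eq:good} and \eqref{eq:estimate} hold with probability at least $1-2^{-n}$. On this event, $Z(x0)+Z(x1)\le Z(x)$ implies
\[
\rho(b\mid x)\ge\Bigl(1-\frac1n\Bigr)^2\frac{Z(xb)}{Z(x)}.
\]
Multiplying along any $x$ with $|x|\le n$ gives
\[
2^{-\Loss_\rho(x)}\ge\Bigl(1-\frac1n\Bigr)^{2n}\frac{Z(x)}{Z(\epsilon)}\ge\frac{W(x)}{16B}.
\]
Thus $\Loss_\rho(x)\le\psi(x)+\log B+4$. Lemma~\ref{lem:cert} completes the proof, because $g+\log B+4=\kappa+O(\log n)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
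Given a sampler for $\nu$, define a sampler for a measure $\nu'$ as follows. Draw $n\ge2$ with probability $1/(n(n-1))$. Draw $J$, and then $t_1,m_1,\dots,t_J,m_J$, uniformly from $\{0,\dots,n\}$. If these numbers do not form a schedule, output $0^\infty$. Otherwise call the schedule $\sigma$, draw a uniform seed $s$, draw the first $t_J$ symbols $x$ from $\nu$, and output $F_s(x,\sigma)0^\infty$.

This is a fixed computable transformation of samplers. So $\nu'\in\mathcal M$, and $K(\nu')\le K(\nu)+c_0$ for a constant $c_0$. Moreover,
\[
\nu'(F_s(x,\sigma))\ge(n+1)^{-2J(\sigma)-3}\,2^{-d}\,\nu(x).
\]
Take $\nu$ to be optimal for $x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The solver satisfies \eqref{eq:kraft}. Apply Theorem~\ref{thm:general} with $\kappa:=2\lceil a\rceil\lceil\log(n+1)\rceil$, so that the running time is $n^{O(a)}$. By \eqref{eq:solver} and Lemma~\ref{lem:closure}, every $\sigma$ and $s$ satisfy
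\[
V(F_s(x,\sigma))-d-\kappa J(\sigma)\le a\OPT_\lambda(x)+(a-1)d+C(n+d)+3a\log(n+1)+a\lambda c_0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:induction}]
Let $\rho^{(M)}$ be the predictor of Theorem~\ref{thm:main} with horizon $M$, where $2\le n\le M\le2n$. We have $\E\OPT_\lambda(X_{1:n})\le\lambda K(\mu)+H_n(\mu)$. The failure event contributes at most $2^{-M}M\log(2M)=O(1)$ to the expected loss. For a sufficiently large constant $c$, it follows that
\begin{equation}\label{eq:fixed}
D_n(\mu,\rho^{(M)})+\log n+2\le R_\mu(n).
\end{equation}
Taking $M=n$ and applying \eqref{eq:pinsker} proves the first claim.

To remove the horizon, regard $\rho^{(2^j)}$ as expert $j\ge1$, with initial weight $w_j=2^{-j}$. It is \emph{awake} at time $t$ if $t\le2^j\le2t^2$. At every time, at least one and at most $O(\log(t+1))$ experts are awake. Let $\rho^\infty$ predict with the weighted average of the awake experts. After seeing $x_t$, multiply each awake weight by
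\[
\rho^{(2^j)}(x_t\mid x_{<t})\big/\rho^\infty(x_t\mid x_{<t}),
\]
and round it down to a dyadic number with $t+2$ significant bits. This takes time $(t+1)^{O(a)}$. The multiplication preserves the total weight, so all weights stay at most $1$. Over all times, rounding multiplies any one weight by at least $\prod_{t\ge1}(1-2^{-t-1})\ge\frac12$.

Let $n\ge2$ and $j=\lceil\log n\rceil$. Up to time $n$, expert $j$ is awake exactly on an interval $(\tau,n]$ with $\tau\le\lfloor\sqrt n\rfloor$. Its weight at time $n$ is at most $1$, so on this interval the log loss of $\rho^\infty$ exceeds that of the expert by at most $j+1$. Take expectations and subtract $H_n(\mu)-H_\tau(\mu)$. Since one-step divergences are nonnegative, \eqref{eq:fixed} gives
\[
D_n(\mu,\rho^\infty)\le D_\tau(\mu,\rho^\infty)+D_n(\mu,\rho^{(2^j)})+j+1\le D_{\lfloor\sqrt n\rfloor}(\mu,\rho^\infty)+R_\mu(n).
\]
Only expert $1$ is awake at time $1$, so $D_1(\mu,\rho^\infty)\le2$. Iterating and applying \eqref{eq:pinsker} proves the second claim. If $C(m)=o(m)$, the terms with $i\ge1$ sum to $O(\sqrt n\log\log n)$, and $R_\mu(n)=\varepsilon H_n(\mu)+o(n)$. This proves the last claim.
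\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:weak}]
For $0<\lambda\le1$ and every string $y$,
\[
\OPT_1(y)\le\frac{\OPT_\lambda(y)}\lambda\le K(y)+O(1)\le\OPT_1(y)+O(\log(|y|+2)).
\]
The first inequality holds model by model. The second uses the point mass at $y0^\infty$. The third is the coding bound $K(y)\le K(\nu)+K(|y|)-\log\nu(y)+O(1)$ \citep{lv}. So if $V$ is an $(a,C)$-solver for $\OPT_\lambda$, then $\lceil V/\lambda\rceil$ is a solver for $\OPT_1$ with ratio $a$ and slack $C(m)/\lambda+O(\log(m+2))$. If instead $V$ approximates $K$, then $V$ plus a constant is a solver for $\OPT_1$ with ratio $a$ and slack $C(m)+O(\log(m+2))$. In both cases the extra slack is absorbed by the $O(\log n)$ term.
\end{proof}

\section{Full proofs for the lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
A \emph{run} on $x\in\bits^n$ is the computation of all $n$ predictions along $x$. Choose a polynomial $q=q(n)\ge n$ such that every run uses at most $q$ coins and makes exactly $q$ queries, all in $Y:=\bits^{\le q}$. Dummy queries can be added if necessary. Put
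\[
r:=\lfloor ak\rfloor+C,\qquad\Omega:=\{w0^{n-r}:w\in\bits^r\}.
\]
Let $\gamma$ be a positive integer, to be fixed in Step 3.

\paragraph{Step 1: an oracle that matches its own queries.}
For a distribution $p$ on $Y$ and $\theta\in[1,2]$, define
\[
\bar p(y):=\frac12\Bigl(p(y)+\frac1{|Y|}\Bigr),\qquad L(y):=-\log\bar p(y),\qquad V_{p,\theta}(y):=\gamma+\lceil L(y)+\log\theta\rceil .
\]
Run the predictor on $x$ with oracle $V_{p,\theta}$, for uniform $\theta$ and uniform coins, and choose one of its $q$ queries uniformly. Let $Q_p(y\mid x)$ be the probability that this query is $y$. Let $Q_p(y)$ be the average of $Q_p(y\mid x)$ over $x\in\Omega$.

Fix $p$. For all but finitely many $\theta$, we have $V_{p',\theta}=V_{p,\theta}$ whenever $p'$ is close enough to $p$. By dominated convergence, the map $p\mapsto Q_p$ is continuous. Brouwer's theorem gives a distribution with $Q_p=p$, and this distribution satisfies
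\begin{equation}\label{eq:fixedpoint}
Q_p(y)<2\bar p(y)\qquad\text{for all }y\in Y.
\end{equation}
The inequalities are strict, so some rational distribution also satisfies them. For rational $p$, the function $\theta\mapsto V_{p,\theta}$ is piecewise constant with computable rational breakpoints. Hence all the probabilities above are computable rationals. Let $p$ be the first rational distribution satisfying \eqref{eq:fixedpoint} in a fixed enumeration, and write $Q$ for $Q_p$.

\paragraph{Step 2: a short list of hard strings.}
Put $\beta(y):=\max_{x\in\Omega}Q(y\mid x)$. Since $Q(y)\ge2^{-r}\beta(y)$, \eqref{eq:fixedpoint} gives
\begin{equation}\label{eq:beta}
\beta(y)\le2\min\{1,2^{r-L(y)}\}.
\end{equation}
For a list $\mathcal D=(x^1,\dots,x^{2^k})$ of elements of $\Omega$, let $Q^{\mathcal D}(y):=2^{-k}\sum_iQ(y\mid x^i)$. We claim that some list has both of the following properties.
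\begin{enumerate}
\item[(i)] $Q^{\mathcal D}(y)\le2Q(y)+(q+3)2^{-k}\beta(y)$ for every $y\in Y$.
\item[(ii)] For a uniform entry $x$ of $\mathcal D$, uniform $\theta$, and uniform coins, the loss on $x$ with oracle $V_{p,\theta}$ is at most $r-5$ with probability at most $1/8$.
\end{enumerate}
Draw the entries independently and uniformly from $\Omega$. If $\beta(y)=0$, the inequality in (i) is trivial. Otherwise $G:=\sum_iQ(y\mid x^i)/\beta(y)$ is a sum of independent variables in $[0,1]$. Since $2^z\le1+z$ on $[0,1]$, we have $\E2^G\le e^{\E G}\le2^{2\E G}$. Hence
\[
\Pr[G>2\E G+q+3]\le2^{-q-3}.
\]
As $|Y|<2^{q+1}$, property (i) fails with probability at most $1/4$.

For fixed $\theta$ and fixed coins, $2^{-\Loss_\rho}$ is a probability distribution on $\bits^n$. So at most a $1/32$ fraction of $\Omega$ has loss at most $r-5$. By Markov's inequality, (ii) fails with probability at most $1/4$. This proves the claim. Both properties are decidable, and we let $\mathcal D$ be the first list that has them.

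Since $a\ge1$, $L(y)\ge0$, and $r\le ak+C$, we have
\[
L(y)\ge\frac{L(y)-C}a,\qquad k+\max\{0,L(y)-r\}\ge\frac{L(y)-C}a .
\]
Combining these inequalities with (i), \eqref{eq:fixedpoint}, and \eqref{eq:beta} gives
\begin{equation}\label{eq:planted}
Q^{\mathcal D}(y)\le(2q+10)\,2^{-(L(y)-C)/a}.
\end{equation}

\paragraph{Step 3: a valid solver.}
Both $p$ and $\mathcal D$ are computable from $(n,k,r,\gamma)$. Consider the measure that outputs $y0^\infty$ with $y\sim\bar p$, and the measure that outputs $x0^\infty$ for a uniform entry $x$ of $\mathcal D$. Each has complexity at most $c_1\log n+2\log\gamma$, where $c_1$ depends only on the predictor and the reference machine. Fix $\gamma=\lceil c_2\log n\rceil$, with $c_2$ so large that $\lambda(c_1\log n+2\log\gamma)\le\gamma$ for all $n\ge2$. Then
\[
\OPT_\lambda(x)\le k+\gamma\quad(x\in\mathcal D),
\qquad
\OPT_\lambda(y)\le\gamma+L(y)\le V_{p,\theta}(y)\quad(y\in Y).
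\]

Call $y\in Y$ \emph{bad} if $Q^{\mathcal D}(y)<2^{-\OPT_\lambda(y)}/(8q(q+1))$. By \eqref{eq:kraft}, the bad strings have total $Q^{\mathcal D}$-mass at most $1/(8q)$. The run in (ii) therefore makes a bad query with probability at most $1/8$. If $y$ is not bad, then \eqref{eq:planted} gives
\[
L(y)\le a\OPT_\lambda(y)+C+a\log\bigl(8q(q+1)(2q+10)\bigr).
\]
Since $V_{p,\theta}\le\gamma+L+2$, such a string satisfies $V_{p,\theta}(y)\le a\OPT_\lambda(y)+C+c\log n$ for a suitable constant $c$. We take $c$ large enough that also $\gamma\le c\log n$.

Let $V_\theta$ equal $V_{p,\theta}$ on the strings of $Y$ that are not bad, and equal $\lceil\OPT_\lambda\rceil$ on all other strings. For every $\theta$, this is an $(a,\,C+c\log n)$-solver. The runs with oracles $V_\theta$ and $V_{p,\theta}$ coincide unless the latter makes a bad query. By (ii), the loss with oracle $V_\theta$ exceeds $r-5\ge ak+C-6$ with probability at least $3/4$ over $x$, $\theta$, and the coins. By averaging, the same holds for some fixed $x$ and $\theta$.
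\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:classes}]
Let $q=\operatorname{poly}(n)$ bound the number of queries in a run. Put $\ell:=2\lceil\log(2q)\rceil$ and $k:=\ell+\lceil\log n\rceil+1$. Draw a uniform string $z$ of length $\ell\lceil n/\ell\rceil$, and let $x:=z_{1:n}$. The class contains the fair coin, with weight $1/2$, and the point masses at the distinct sequences of the form
\[
z_{1:i\ell}\,v\,0^\infty,\qquad0\le i<\lceil n/\ell\rceil,\quad v\in\bits^\ell,
\]
each with weight $2^{-k}$. The weights sum to at most $1$. The exact two-part length $V(y)$ is $\min\{k,|y|+1\}$ if $y$ is a prefix of one of these sequences, and $|y|+1$ otherwise. In particular, $V(x)\le k=O(\log n)$.

Fix $i<\lfloor n/\ell\rfloor$ and a time $t$ with $i\ell<t\le i\ell+\ell/2$. Define $V_i$ in the same way as $V$, using only the sequences with index at most $i$. Then $V_i$ depends only on $z_{1:i\ell}$, and it differs from $V$ only on extensions of $z_{1:(i+1)\ell}$.

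Compute the prediction at time $t$ with oracle $V_i$. The prediction and the queries depend only on $z_{<t}$ and the coins, so the expected log loss on $z_t$ is at least $1$. Conditionally on $z_{1:t}$ and the coins, some query extends $z_{1:(i+1)\ell}$ with probability at most $q2^{-\ell/2}\le\frac12$. If no query does, the prediction with oracle $V$ is the same. Since losses are nonnegative, the expected loss at time $t$ with oracle $V$ is at least $1/2$.

There are $(\ell/2)\lfloor n/\ell\rfloor\ge(n-\ell)/2$ such times, so the expected total loss is at least $(n-\ell)/4$. Some fixed $z$ attains this bound.
\end{proof}

\end{document}
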